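# On the Limit Law of the Minimum Empirical Risk: A Proof Without the Delta Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum empirical risk (MER) is the natural estimate of the best expected loss attainable within a model. Westerhout et al. (2024) obtained its asymptotic distribution and first-order expansion over an arbitrary parameter set, assuming only that the risks are bounded and that the centered, rescaled empirical risk converges weakly. Their proof uses Hadamard directional differentiability and the functional delta method, which rests on the extended continuous mapping theorem. We prove the same theorem without these tools and with no added assumption. The rescaled MER is trapped between two Lipschitz functionals of the empirical process, and these functionals do not depend on the sample size. The definition of weak convergence and dominated convergence close the gap between them, and Slutsky's lemma finishes the proof. The same argument recovers the corresponding theorem for growing parameter spaces.

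## 1. Introduction

Many learning and estimation procedures are instances of empirical risk minimization. Given a loss $l$, a parameter set $\mathcal X$, and observations $Z_1,\dots,Z_n$ distributed as $Z$, the unknown value

$$\inf_{x\in\mathcal X}\mathbb E\,l(x,Z)$$

is estimated by the minimum empirical risk (MER)

$$\inf_{x\in\mathcal X}\frac1n\sum_{i=1}^n l(x,Z_i).$$

Confidence intervals for the first quantity, and comparisons between models, call for the limiting distribution of the second.

Early results on such extreme values were obtained directly. Raghavachari (1973) treated Kolmogorov–Smirnov statistics under the alternative by studying the empirical process near the extremal points of the population function. Dette et al. (2020) proved results of the same kind for functional data. These works assume that the population function is continuous.

A more general method is to differentiate the infimum functional and apply the directional delta method of Shapiro (1991) and Dümbgen (1993). Shapiro (1991) did so for continuous risks on compact sets. The derivative on the space of bounded functions over an arbitrary set was given by Römisch (2004, Prop. 1), following a communication of P. Lachout, and again by Cárcamo et al. (2020, Thm. 2.1).

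Westerhout et al. (2024, Thm. 4.2) combined these tools to obtain their main theorem. It allows dependent data, discontinuous losses, non-measurable empirical risks, and expected risks with no minimizer. The later account of Nguyen et al. (2026, Thm. 4.4) follows the same route, which is the simplest we know of in the literature at this generality.

That route is short to state because the work lies in the results it quotes. In particular, the delta method requires a continuous mapping theorem for maps that change with $n$. We avoid this by bounding the MER with maps that do not. The paper contributes the following:

1. A complete proof of Westerhout et al. (2024, Thm. 4.2) from two elementary inequalities, dominated convergence, and Slutsky's lemma on the real line (Appendix A.1).
2. A proof by the same argument of their Theorem 6.4 on growing parameter spaces, with no need for their sequential delta method or its accompanying differentiability theorems (Appendix A.2).

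## 2. Formal problem setup

We keep the notation of Westerhout et al. (2024). All random quantities are defined on a probability space $(\Omega,\mathfrak F,\mathbb P)$, and $\mathcal X$ is any non-empty set. The empirical and expected risks are

$$\hat f_n(x,\omega)=\frac1n\sum_{i=1}^n l(x,Z_i(\omega)),\qquad f(x)=\mathbb E\,l(x,Z),$$

with infima

$$\hat\psi_n=\inf_{\mathcal X}\hat f_n,\qquad \psi^*=\inf_{\mathcal X}f.$$

The sets of minimizers and $\epsilon$-minimizers of $f$ are

$$\mathcal S=\{x\in\mathcal X:f(x)=\psi^*\},\qquad \mathcal S^\epsilon=\{x\in\mathcal X:f(x)\le\psi^*+\epsilon\}.$$

Our assumptions will make $\psi^*$ finite. Then $\mathcal S^\epsilon$ is non-empty for every $\epsilon>0$, although $\mathcal S$ may be empty.

## 3. Technical preliminaries

**Notation** The space $\ell^\infty(\mathcal X)$ of bounded real functions on $\mathcal X$ carries the norm $\|h\|=\sup_{\mathcal X}|h|$. We write $a\wedge b=\min\{a,b\}$ and set $\inf\emptyset=\infty$.

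**Outer expectation** For a bounded map $U:\Omega\to\mathbb R$, measurable or not, $\mathbb E^*U$ is the infimum of $\mathbb EV$ over bounded measurable $V\ge U$. This operation is monotone, subadditive and positively homogeneous, and it ignores changes on null sets.

With $\mathbb P^*(\mathcal A)=\mathbb E^*1_{\mathcal A}$, the notation $U_n=o_{\mathbb P^*}(r_n)$ means that $\mathbb P^*(|U_n|>\delta r_n)\to0$ for each $\delta>0$. Since $\delta\,1_{\{|U_n|>\delta\}}\le1\wedge|U_n|$ for $0<\delta\le1$, the convergence $\mathbb E^*[1\wedge|U_n|]\to0$ implies $U_n=o_{\mathbb P^*}(1)$.

**Convergence concepts** Let $G_n$ be arbitrary maps from $\Omega$ into a metric space, and let $F$ be a Borel measurable map into the same space. Weak convergence in the Hoffmann-Jørgensen sense, written $G_n\rightsquigarrow F$, means that

$$\mathbb E^*\varphi(G_n)\to\mathbb E\varphi(F)\quad\text{for every bounded continuous real function }\varphi.\tag{1}$$

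For a fixed continuous real function $g$, applying (1) to $\varphi\circ g$ shows that $g(G_n)\rightsquigarrow g(F)$.

The only other property of weak convergence that we use is Slutsky's lemma (van der Vaart, 1998, Thm. 18.10(iv)). For completeness, it is proved in Appendix A.3.

**Fact 3.1.** *Let $U_n,V_n:\Omega\to\mathbb R$ be arbitrary maps and let $U$ be a real random variable. If $U_n\rightsquigarrow U$ and $V_n-U_n=o_{\mathbb P^*}(1)$, then $V_n\rightsquigarrow U$.*

**Infima over near-minimizers** For $h\in\ell^\infty(\mathcal X)$ and $k\in\mathbb N$, define

$$I(h)=\lim_{\epsilon\searrow0}\inf_{\mathcal S^\epsilon}h,\qquad J_k(h)=\Big(\inf_{\mathcal S^{1/k}}h\Big)\wedge\Big(k+\inf_{\mathcal X}h\Big).\tag{2}$$

The limit exists and is finite, since $\inf_{\mathcal S^\epsilon}h$ is monotone in $\epsilon$ and lies in $[-\|h\|,\|h\|]$. We need two properties of these functionals.

- *$I$ and $J_k$ are 1-Lipschitz.* Indeed, $|\inf_{\mathcal A}h-\inf_{\mathcal A}g|\le\|h-g\|$ for every non-empty $\mathcal A\subseteq\mathcal X$. This bound is preserved by adding constants, taking minima, and taking pointwise limits.
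- *$J_k(h)\to I(h)$ for every $h$.* The first entry of the minimum tends to $I(h)$ by definition, and the second tends to infinity.

## 4. Main results

The assumptions and theorem below are those of Westerhout et al. (2024, Thm. 4.2).

**B1** The function $f$ is bounded. There is an event $\Omega_0$ of probability one such that, for all large $n$, the function $\hat f_n(\cdot,\omega)$ is bounded for every $\omega\in\Omega_0$.

**B2** For some real sequence $\tau_n\to\infty$ and some Borel measurable $F:\Omega\to\ell^\infty(\mathcal X)$,

$$G_n:=\tau_n(\hat f_n-f)\rightsquigarrow F.$$

As in the original statement, values outside $\Omega_0$ are immaterial. We set $\hat f_n=f$ there and discard finitely many $n$, so that $\tau_n>0$ and every $G_n$ takes its values in $\ell^\infty(\mathcal X)$.

**Theorem 4.1.** *Under B1 and B2,*

$$\tau_n(\hat\psi_n-\psi^*)\rightsquigarrow\lim_{\epsilon\searrow0}\inf_{x\in\mathcal S^\epsilon}F(x),\tag{3}$$

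*and*

$$\hat\psi_n=\lim_{\epsilon\searrow0}\inf_{x\in\mathcal S^\epsilon}\big\{\hat f_n(x)-f(x)+\psi^*\big\}+o_{\mathbb P^*}(\tau_n^{-1}).\tag{4}$$

The proof, given in Appendix A.1, rests on the pathwise bounds

$$J_k(G_n)\le\tau_n(\hat\psi_n-\psi^*)\le I(G_n)\qquad\text{whenever }\tau_n\ge k^2.\tag{5}$$

The gap $I-J_k$, truncated at one, is an admissible test function in (1). This gives the expansion (4) first, and (3) follows from it.

*Remark 4.2.* Neither tightness nor separability of $F$ is used, and $G_n$ and $\hat\psi_n$ need not be measurable. From B1, the proof takes only that $\psi^*$ is finite and $\hat f_n-f$ is bounded. It therefore also covers a bounded loss plus a non-negative, unbounded, deterministic regularizer.

**Comparison with the existing proof** When its citations are unfolded, the existing proof has four stages:

1. Compute the directional derivative of the infimum along a fixed direction (Römisch, 2004, Prop. 1; Cárcamo et al., 2020, Thm. 2.1).
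2. Extend the computation to converging sequences of directions, which gives Hadamard directional differentiability.
3. Obtain (3) by applying the extended continuous mapping theorem to the difference quotients $g_n(h)=\tau_n\{\inf_{\mathcal X}(f+h/\tau_n)-\psi^*\}$. The usual proof of that theorem applies the portmanteau theorem to the closures of the sets $\bigcup_{m\ge k}g_m^{-1}(\mathcal C)$, for closed $\mathcal C$, and controls their intersection by a subsequence argument (van der Vaart, 1998, Thm. 18.11).
4. Obtain (4) by applying that theorem to the pairs $(g_n,I)$, subtracting coordinates, and converting weak convergence to zero into convergence in outer probability (cf. Westerhout et al., 2024, App. A.9).

The two estimates behind (5) are essentially those of the first stage. They appear, for suprema, in the proof of Cárcamo et al. (2020, Thm. 2.1). Letting $n\to\infty$ before an auxiliary index $k\to\infty$ is also a classical device (cf. Billingsley, 1999, Thm. 3.2).

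Our contribution is to apply these estimates directly to $G_n$, in the form (5), where the bounding functionals are free of $n$. Stages 2–4 are then replaced by the single display (8) below and Slutsky's lemma.

## 5. Incremental hypothesis spaces

Now let the minimization at sample size $n$ take place over a deterministic subset $\mathcal X_n$ of $\mathcal X$, subject to the following condition.

**G1** The sets $\mathcal X_n$ are non-empty, increase with $n$, and have union $\mathcal X$.

Write $\hat\phi_n=\inf_{\mathcal X_n}\hat f_n$ and $\phi_n^*=\inf_{\mathcal X_n}f$. The next result contains Westerhout et al. (2024, Thm. 6.4), which is derived there from their Theorems 6.1–6.3.

**Theorem 5.1.** *Suppose that B1, B2 and G1 hold.*

*(a) If $\inf_{\mathcal X\setminus\mathcal X_N}f>\psi^*$ for some $N$, then (3) and (4) hold with $\hat\phi_n$ in place of $\hat\psi_n$.*

*(b) If $\mathcal X$ is a compact topological space, and $f$ and the sample paths of $F$ are lower semi-continuous, then*

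$$\tau_n(\hat\phi_n-\psi^*)\rightsquigarrow\inf_{\mathcal S}F\qquad\text{and}\qquad\hat\phi_n=\inf_{\mathcal S}\hat f_n+o_{\mathbb P^*}(\tau_n^{-1}).\tag{6}$$

*In both cases $\phi_n^*=\psi^*$ for all large $n$, so either value may be used for centering.*

*Remark 5.2.* The original version of (b) also assumes that $\mathcal X$ is metric and that $\hat f_n$ is lower semi-continuous. Neither is needed here. Taking $\mathcal X_n=\mathcal X$ in (b) recovers Westerhout et al. (2024, Rem. 4.3).

## 6. Conclusion

The limit law and expansion of the MER follow from the bounds (5) and the definition of weak convergence, with dominated convergence and Slutsky's lemma as the only limit theorems. Growing parameter spaces require a change to the upper bound alone. We have not revisited the bootstrap theory of Westerhout et al. (2024), which involves additional assumptions of conditional weak convergence.

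## A. Proofs

### A.1. Theorem 4.1

Put $T_n=\tau_n(\hat\psi_n-\psi^*)$, so that

$$T_n=\inf_{\mathcal X}\big\{G_n+\tau_n(f-\psi^*)\big\}.\tag{7}$$

Let $\tau_n\ge k^2$. The term $\tau_n(f-\psi^*)$ is non-negative on $\mathcal S^{1/k}$ and exceeds $k$ elsewhere, so $T_n\ge J_k(G_n)$. The same term is at most $\tau_n\epsilon$ on $\mathcal S^\epsilon$, so $T_n\le\inf_{\mathcal S^\epsilon}G_n+\tau_n\epsilon$. Letting $\epsilon\searrow0$ with $n$ and $\omega$ fixed gives $T_n\le I(G_n)$. This proves (5).

The function $\rho_k=1\wedge|I-J_k|$ is bounded and continuous on $\ell^\infty(\mathcal X)$. For each fixed $k$, (5) and B2 therefore give

$$\limsup_{n\to\infty}\mathbb E^*\big[1\wedge|T_n-I(G_n)|\big]\le\lim_{n\to\infty}\mathbb E^*\rho_k(G_n)=\mathbb E\rho_k(F).\tag{8}$$

Since $\rho_k\to0$ pointwise and $F$ is Borel measurable, the right side tends to zero as $k\to\infty$ by dominated convergence. Hence

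$$T_n=I(G_n)+o_{\mathbb P^*}(1).$$

Dividing by $\tau_n$ and adding $\psi^*$ gives (4). Since $I$ is continuous, $I(G_n)\rightsquigarrow I(F)$, and Fact 3.1 gives (3). ∎

### A.2. Theorem 5.1

Put $T_n'=\tau_n(\hat\phi_n-\psi^*)$. This is the infimum in (7) restricted to $\mathcal X_n$, so $T_n'\ge T_n$.

**(a)** For all small $\epsilon>0$ and all $n\ge N$, we have $\mathcal S^\epsilon\subseteq\mathcal X_N\subseteq\mathcal X_n$. Thus $\phi_n^*\le\psi^*+\epsilon$ and $T_n'\le\inf_{\mathcal S^\epsilon}G_n+\tau_n\epsilon$. Letting $\epsilon\searrow0$ gives $\phi_n^*=\psi^*$ and

$$T_n\le T_n'\le I(G_n).$$

By Appendix A.1, it follows that $T_n'=I(G_n)+o_{\mathbb P^*}(1)$. Both conclusions follow as they did there.

**(b)** Let $h\in\ell^\infty(\mathcal X)$ be lower semi-continuous. The sets

$$\{x\in\mathcal S^\epsilon:h(x)\le I(h)+\epsilon\},\qquad\epsilon>0,$$

are closed and nested. They are non-empty because $\inf_{\mathcal S^\epsilon}h\le I(h)$. By compactness they have a common point $x$, which lies in $\mathcal S$ and satisfies $h(x)\le I(h)$. Also $I(h)\le\inf_{\mathcal S}h$, since $\mathcal S\subseteq\mathcal S^\epsilon$. Hence $\mathcal S\ne\emptyset$ and $I(h)=\inf_{\mathcal S}h$. In particular, $I(F)=\inf_{\mathcal S}F$.

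By G1, there is an $N$ with $\mathcal S\cap\mathcal X_N\ne\emptyset$, so $\phi_n^*=\psi^*$ for $n\ge N$. For $k\ge N$, define

$$K_k(h)=\inf_{\mathcal S\cap\mathcal X_k}h,\qquad h\in\ell^\infty(\mathcal X).$$

These functionals are 1-Lipschitz, and G1 gives $K_k(h)\to\inf_{\mathcal S}h$.

Let $n\ge k\ge N$ and $\tau_n\ge k^2$. We have

$$J_k(G_n)\le T_n'\le K_k(G_n),\qquad J_k(G_n)\le\inf_{\mathcal S}G_n\le K_k(G_n).$$

The first pair follows from $T_n'\ge T_n$, from (5), and from the fact that $f=\psi^*$ on $\mathcal S\cap\mathcal X_k\subseteq\mathcal X_n$. The second follows from $\mathcal S\cap\mathcal X_k\subseteq\mathcal S\subseteq\mathcal S^{1/k}$. Applying B2 to the test function $1\wedge|K_k-J_k|$ gives

$$\limsup_{n\to\infty}\mathbb E^*\Big[1\wedge\big|T_n'-\inf_{\mathcal S}G_n\big|\Big]\le\mathbb E\big[1\wedge|K_k(F)-J_k(F)|\big].$$

Both $K_k(F)$ and $J_k(F)$ tend to $\inf_{\mathcal S}F$, so the right side tends to zero by dominated convergence. Therefore $T_n'=\inf_{\mathcal S}G_n+o_{\mathbb P^*}(1)$.

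This is the expansion in (6), because $\inf_{\mathcal S}G_n=\tau_n(\inf_{\mathcal S}\hat f_n-\psi^*)$. The weak limit follows from the continuity of $h\mapsto\inf_{\mathcal S}h$ and Fact 3.1. ∎

### A.3. Fact 3.1

Let $\varphi:\mathbb R\to[-M,M]$ be continuous, and put $\varphi_\delta(u)=\max_{|s|\le\delta}\varphi(u+s)$ for $\delta>0$. The function $\varphi_\delta$ is bounded, and it is continuous because $\varphi$ is uniformly continuous on bounded intervals. Moreover,

$$\varphi(V_n)\le\varphi_\delta(U_n)+2M\,1_{\{|V_n-U_n|>\delta\}}.$$

Taking outer expectations gives $\limsup_n\mathbb E^*\varphi(V_n)\le\mathbb E\varphi_\delta(U)$. As $\delta\searrow0$, the right side tends to $\mathbb E\varphi(U)$ by dominated convergence.

The same bound for $-\varphi$, together with $\mathbb E^*\varphi(V_n)\ge-\mathbb E^*[-\varphi(V_n)]$, gives $\liminf_n\mathbb E^*\varphi(V_n)\ge\mathbb E\varphi(U)$. Hence $V_n\rightsquigarrow U$. ∎
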